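\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage{parskip}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=black,urlcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Aof}{\mathcal{A}^{\mathrm{of}}}
\newcommand{\Cinv}{C_{\mathrm{inv}}}
\newcommand{\Cinfo}{C_{\mathrm{info}}}
\newcommand{\Kend}{K^{\mathrm{end}}}
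\newcommand{\1}{\mathbf{1}}
\allowdisplaybreaks

\title[Memory and Price Oracles in Prediction Market Making]{The Value of Memory and of a Price Oracle in Prediction Market Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare automated market makers with order book market making in the binary prediction market model of Feil and Nendel. We assume smooth coefficients, informative order flow, positive risk aversion, and no fixed inventory limit, and we multiply the order intensities by a large factor $n$. Performance is measured by the shortfall of risk-adjusted profit from the best profit available with balanced order flow. Rules that quote from time and net inventory alone, which include translation-invariant cost-function market makers, have optimal shortfall of order $n^{2/3}$. The optimal shortfall is $(\Cinv+o(1))\sqrt n$ for a market maker who observes the market belief, and $(\Cinv+\Cinfo+o(1))\sqrt n$ for one who sees only her own trades, with explicit constants. A price oracle thus improves the constant, whereas memory improves the exponent. With $n^\rho$ memory states, the optimal shortfall is $n^{\max\{2(1-\rho)/3,\,1/2\}+o(1)}$, with or without an oracle. The oracle-free constant is approached by an explicit mechanism whose quotes move only at trades, which is free of arbitrage, and which loses at most $\lceil n^{3/10}\rceil$ against any sequence of orders.
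\end{abstract}

\maketitle

\section{Introduction}
Liquidity in a prediction market can be supplied by a fixed pricing rule or by a market maker who manages quotes in a limit order book. This article determines, in a liquid market, how much the first arrangement loses against the second and which of its restrictions causes the loss. We work in the stochastic control model of \citet{FeilNendel2026}, where both arrangements can be written as quoting strategies facing the same traders.

\subsection{Liquidity Provision in Prediction Markets}

\subsubsection{Cost-Function Market Makers}
The standard automated market maker charges for a trade the increment of a convex function of the outstanding shares, cf.\ \citet{Hanson2003,ChenPennock2007}. The best-known example is the logarithmic market scoring rule (LMSR). \citet{AbernethyEtAl2013} derive this form from axioms, the first of which is path independence. Such mechanisms need no outside information, offer no arbitrage, and can be designed to have bounded loss. Later designs let liquidity vary with volume \citep{OthmanEtAl2013} or with time \citep{MoallemiEtAl2026}.

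\subsubsection{Market Making in Limit Order Books}
The control approach to quoting goes back to \citet{HoStoll1981} and \citet{AvellanedaStoikov2008}. Closed-form approximations, in which the quotes are skewed linearly in inventory, are given by \citet{GueantEtAl2013}, \citet{Gueant2017}, and \citet{BergaultEtAl2021}. \citet{FeilNendel2026} adapt the approach to binary contracts. They prove that the Hamilton--Jacobi--Bellman equation has a unique classical solution, verify the optimal quotes, and study them numerically.

In explaining the move of the large platforms to order books, Feil and Nendel emphasize that order book quotes can respond to news without a trade. A cost function, however, is restricted in two ways. It has no \emph{oracle}, that is, it does not observe the market belief. It also has no \emph{memory} beyond its inventory. We separate these two restrictions.

\subsection{Earlier Comparisons}
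\citet{MilionisEtAl2022} quantify the loss of a fixed pricing curve to arbitrageurs. Closest to our question is the work of \citet{BergaultEtAl2022}. In an intensity model with an inventory penalty, they find numerically that popular constant function market makers lie well below the efficient frontier, and they propose oracle-based pricing as the remedy; see also \citet{AminiFeinstein2026}. \citet{ZangEtAl2026} study the coexistence of an LMSR and an order book in a three-period equilibrium.

A second line of work, starting from \citet{GlostenMilgrom1985}, lets the market maker learn from trades. \citet{DasMagdonIsmail2008} study optimal learning after a price shock, and \citet{DelattreEtAl2013} estimate a Brownian efficient price from high-intensity order flow. \citet{NadkarniEtAl2024} steer an oracle-free curve with a Kalman filter and compare its pricing error with that of a static curve, under a zero-profit condition and without an inventory penalty.

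We are not aware of an earlier lower bound for all inventory-based quoting rules under a diffusing price, or of a sharp determination of the value of an oracle to an inventory-averse market maker.

\subsection{Main Contributions}
We multiply the order intensities by $n$, so that the attainable profit is of order $n$, and study the shortfall from its leading term. Our standing hypotheses are in Assumption~\ref{ass:global}. They require smooth coefficients with at most exponential degeneration in the latent belief, and order flow that responds to the belief. They hold for the coefficients used in the numerical study of \citet{FeilNendel2026}. Both risk aversion parameters are positive, and no fixed inventory limit is imposed. Theorems~\ref{thm:oracle} and~\ref{thm:memory} give the following optimal shortfalls as $n\to\infty$.

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Quotes may depend on & Optimal shortfall\\
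\midrule
time and inventory & of order $n^{2/3}$\\
time, inventory, and one of $\lfloor n^\rho\rfloor$ states & $n^{\max\{2(1-\rho)/3,\,1/2\}+o(1)}$\\
time and all past trades & $(\Cinv+\Cinfo+o(1))\sqrt n$\\
all market information & $(\Cinv+o(1))\sqrt n$\\
\bottomrule
\end{tabular}
\end{center}

The first line covers every measurable rule. No choice of translation-invariant cost function, liquidity schedule, or time- and inventory-dependent fee can therefore close the gap to the order book. By the last two lines, the gap in the exponent is not caused by the missing oracle. The second line determines how much memory removes it. Theorem~\ref{thm:safe} shows that this can be done while keeping absence of arbitrage and a worst-case loss bound.

The constant $\Cinv$ is the one suggested by the quadratic approximations cited above. For $\Cinfo$, we adapt the path-space information inequality of \citet{VanTrees1968} and \citet{BobrovskyZakai1976} to point process observations controlled by the market maker. The matching filter is of the approximate Kalman type studied by \citet{Picard1986}. The idea of paying for the recentering of a curve out of fee income appears in \citet{Egorov2021}. The lower bound for limited memory rests on the observation that nearly optimal quotes leave the inventory too noisy to store the price.

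Section~\ref{sec:model} sets up the model and the strategy classes. Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion} discusses their scope. The proofs are in the appendices.

\section{Market Model and Control Problem}\label{sec:model}

\subsection{The Model}
Fix $T>0$. Let $W$ be a Brownian motion, let $\mathcal P^b,\mathcal P^a$ be Poisson random measures on $[0,T]\times[0,\infty)$ with Lebesgue intensity, and let $U$ be a random seed. These objects are independent, and $(\F_t)$ is the augmented filtration they generate, with $U$ known at time zero.

\subsubsection{Information and Price Dynamics}
The latent belief and the market belief are
\[
dL_t=\mu(t,L_t)\,dt+dW_t,\quad L_0=x_0,\qquad p_t=f(t,L_t)\in(0,1),
\]
where $p$ is a martingale with volatility $\varsigma:=\partial_xf$. The contract pays $Y\in\{0,1\}$ after time $T$, and $\P(Y=1\mid\F_T)=p_T$. We have normalized the latent volatility to one and allow $f$ to depend on time instead; see Example~\ref{ex:FN}. We write $\mathcal L:=\partial_t+\mu\,\partial_x+\frac12\partial_{xx}^2$.

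\subsubsection{Cash and Inventory Dynamics}
For predictable bid and ask quotes $\pi=(\pi^b,\pi^a)$ with values in $[0,1]^2$, the executions on side $\circ\in\{b,a\}$ are counted by
\[
N_t^\circ=\int_{(0,t]}\int_{[0,\infty)}\1_{\{z\le n\Lambda^\circ(s,L_s,\pi^\circ_s)\}}\,\mathcal P^\circ(ds,dz).
\]
Here $n\ge1$ measures the activity of the market. Trades have unit size; any other fixed size can be absorbed in the risk aversion parameters. With $\iota^b:=1$ and $\iota^a:=-1$, inventory and cash are
\[
q_t=\sum_\circ\iota^\circ N_t^\circ,\qquad X_t=-\sum_\circ\iota^\circ\int_0^t\pi_s^\circ\,dN_s^\circ .
\]
A bid of $0$ or an ask of $1$ attracts no orders and is regarded as withdrawn. In particular, a strategy may respect any inventory limit it chooses.

\subsection{The Optimization Problem}
For fixed $\gamma,\gamma_T>0$, we use the objective of \citet{FeilNendel2026} with their settlement variance penalty,
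\[
J_n(\pi):=\E\bigg[X_T+q_TY-\gamma_Tq_T^2\,p_T(1-p_T)-\gamma\int_0^Tq_t^2\,\varsigma(t,L_t)^2\,dt\bigg].
\]
We maximize it over the following classes.

\begin{enumerate}[(i)]
\item $\A$ consists of all predictable strategies. This is the order book problem.
\item $\Aof$ consists of the \emph{oracle-free} strategies, for which $\pi_t$ is a measurable function of $t$, $U$, and the path of $(N^b,N^a)$ on $[0,t)$.
\item $\A_M$ consists of the strategies with \emph{$M$ memory states},
\[
\pi_t=\Psi(t,q_{t-},Z_t),
\]
where $\Psi$ is deterministic and measurable and $Z$ is a predictable process with values in $\{1,\dots,M\}$. The process $Z$ may use the oracle.
\end{enumerate}

Strategies may depend on $n$ and on the model coefficients. Feedback rules are constructed trade by trade, which is possible because the intensities will be bounded.

Consider a cost function on the two outcome shares that is translation invariant, so that a complete set of shares costs one dollar. Its prices depend only on the difference of the share counts, which is $-q$. It therefore defines an element of $\A_1\subset\Aof$. This remains true if it varies with time and if fees depending on $(t,q)$ are added. Switching among $M$ such mechanisms gives an element of $\A_M$.

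\section{Main Results}\label{sec:main}
A smooth function of $(t,x)\in[0,T]\times\R$, and possibly of further variables in $[0,1]$, is called \emph{tame} if it and each of its partial derivatives admit a bound of the form $Ce^{C|x|}$. It is \emph{tame positive} if it is also bounded below by $C^{-1}e^{-C|x|}$ for some $C>0$. This allows volatility and trading activity to vanish as $p$ approaches $0$ or $1$.

\begin{assumption}[Global Assumptions]\label{ass:global}\
\begin{enumerate}
\item[(A1)] The drift $\mu$ is smooth and $\partial_x\mu$ is bounded. The functions $f$, $1-f$, and $\varsigma$ are tame positive.
\item[(A2)] The intensities $\Lambda^b,\Lambda^a$ are tame and bounded, and $\Lambda^b(t,x,0)=\Lambda^a(t,x,1)=0$. For $\circ\in\{b,a\}$, the functions
\[
\iota^\circ\partial_\pi\Lambda^\circ\qquad\text{and}\qquad 2-\frac{\Lambda^\circ\,\partial^2_{\pi\pi}\Lambda^\circ}{(\partial_\pi\Lambda^\circ)^2}
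\]
are tame positive.
\item[(A3)] The function $\partial_x\log\Lambda^a(t,x,\pi')-\partial_x\log\Lambda^b(t,x,\pi)$ is tame positive.
\end{enumerate}
\end{assumption}

By (A2), $\Lambda^b/\pi$ and $\Lambda^a/(1-\pi)$ are tame positive. Hence $\partial_x\log\Lambda^\circ$ extends to a tame function for $\pi\in[0,1]$. Condition (A3) says that, at fixed quotes, good news raises the ratio of buyers to sellers.

\begin{example}\label{ex:FN}
The numerical study of \citet{FeilNendel2026} uses the logistic transformation and a latent volatility $\sigma(t,\ell)$ that is bounded away from zero and has bounded derivatives of all orders, including order zero. The change of variable $x=\int_0^\ell\sigma(t,v)^{-1}dv$ produces unit volatility and a drift with bounded $x$-derivative. Its inverse grows linearly and has derivatives of polynomial growth. This gives (A1). Their intensities are
\[
\Lambda^b=A(t,p)\,\frac{2\pi}{\pi+p}\,e^{-k_0(t)(p-\pi)},\qquad
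\Lambda^a=A(t,p)\,\frac{2(1-\pi)}{2-\pi-p}\,e^{-k_0(t)(\pi-p)},
\]
where $k_0$ and $A/\sqrt{p(1-p)}$ are smooth positive functions of time. Both are log-concave in $\pi$, so the second function in (A2) is at least one. The other bounds in (A2) follow because $p$ and $1-p$ are tame positive. The function in (A3) equals $\varsigma\,\big(2k_0+(\pi+p)^{-1}+(2-\pi'-p)^{-1}\big)$. Thus Assumption~\ref{ass:global} holds.
\end{example}

\subsection{Balanced Quotes and the Shortfall}
For a reservation price $y\in[0,1]$, put
\[
H^\circ(t,x,y):=\max_{\pi\in[0,1]}\iota^\circ\Lambda^\circ(t,x,\pi)(y-\pi),\qquad H:=H^b+H^a .
\]

\begin{proposition}\label{prop:static}
Let Assumption~\ref{ass:global} hold.
\begin{enumerate}[(i)]
\item The maximizer $\Pi^\circ(t,x,y)$ is unique and tame. There is a tame positive function $h^\circ(t,x,y,\pi)$ such that
\begin{equation}\label{eq:regret}
r^\circ(t,x,y,\pi):=H^\circ-\iota^\circ\Lambda^\circ(t,x,\pi)(y-\pi)=h^\circ\cdot(\pi-\Pi^\circ)^2 .
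\end{equation}
\item The function $H(t,x,\cdot)$ has a unique minimizer $\bar y(t,x)$, which is tame. The \emph{balanced quotes} $\bar\pi^\circ:=\Pi^\circ(t,x,\bar y)$ have a common intensity $\lambda:=\Lambda^b(t,x,\bar\pi^b)=\Lambda^a(t,x,\bar\pi^a)$.
\item The functions $\lambda$, $\bar\pi^b$, $\bar y-\bar\pi^b$, $\bar\pi^a-\bar y$, $1-\bar\pi^a$, and
\[
D:=\partial^2_{yy}H,\qquad \kappa:=\partial_x\Lambda^a-\partial_x\Lambda^b,\qquad I:=\frac1\lambda\sum_\circ(\partial_x\Lambda^\circ)^2
\]
are tame positive. Here and in \eqref{eq:identities}, partial derivatives of $H$, $\Lambda^\circ$, and $\Pi^\circ$ are evaluated at $y=\bar y$ and $\pi=\bar\pi^\circ$. With $\bar h^\circ:=h^\circ(t,x,\bar y,\bar\pi^\circ)$,
\begin{equation}\label{eq:identities}
\bar h^\circ=\frac{|\partial_\pi\Lambda^\circ|}{2\,\partial_y\Pi^\circ},\qquad
D=\sum_\circ|\partial_\pi\Lambda^\circ|\,\partial_y\Pi^\circ,\qquad
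\kappa=\sum_\circ|\partial_\pi\Lambda^\circ|\,\partial_x\bar\pi^\circ .
\end{equation}
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:aux}. When the two intensities are equal, the profit rate does not depend on the price at which inventory is valued. Hence
\[
\bar H(t,x):=H(t,x,\bar y)=\lambda\,(\bar\pi^a-\bar\pi^b)
\]
is the largest profit rate, per unit of $n$, among quotes that balance the order flow. We define the \emph{shortfall} of a strategy $\pi$ and of a class $\mathcal B$ by
\[
S_n(\pi):=n\,\E\int_0^T\bar H(t,L_t)\,dt-J_n(\pi),\qquad S_n(\mathcal B):=\inf_{\pi\in\mathcal B}S_n(\pi).
\]
The benchmark is the same for all classes, so differences of shortfalls are differences of optimal values.

\subsection{The Value of an Oracle}
Set $k:=\varsigma\sqrt{2\gamma/D}$ and
\[
\Cinv:=\E\int_0^T\lambda k\,dt,\qquad
\Cinfo:=\E\int_0^T\frac{\bar h^b(\partial_x\bar\pi^b)^2+\bar h^a(\partial_x\bar\pi^a)^2}{\sqrt I}\,dt,
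\]
where the integrands are evaluated at $(t,L_t)$. By Proposition~\ref{prop:static}, both constants are finite and positive.

\begin{theorem}[Value of an Oracle]\label{thm:oracle}
Under Assumption~\ref{ass:global},
\[
\lim_{n\to\infty}\frac{S_n(\A)}{\sqrt n}=\Cinv
\qquad\text{and}\qquad
\lim_{n\to\infty}\frac{S_n(\Aof)}{\sqrt n}=\Cinv+\Cinfo .
\]
\end{theorem}

The lower bounds are proved in Appendix~\ref{app:oracle} and the upper bounds in Appendix~\ref{app:upper}. The costs of inventory control and of inference add, and experimenting with the quotes in order to learn faster brings no gain at this order. The constant $\Cinv$ is proportional to $\sqrt\gamma$, while $\Cinfo$ does not depend on $\gamma$. Neither depends on $\gamma_T$.

\begin{remark}
The constant factor gained from an oracle can be large. Suppose that, near some state and its balanced quotes, the intensities are $Ae^{-k_0(p-\pi^b)}$ and $Ae^{-k_0(\pi^a-p)}$ with constants $A,k_0$. At that state the two integrands are $\varsigma\sqrt{\gamma\lambda/k_0}$ and $\varsigma\sqrt{\lambda/2}$.
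\end{remark}

\subsection{The Value of Memory}

\begin{theorem}[Value of Memory]\label{thm:memory}
Let Assumption~\ref{ass:global} hold.
\begin{enumerate}[(i)]
\item There are $c>0$ and $n_0$, depending only on the model, such that
\[
S_n(\A_M)\ge c\,\max\big\{(n/M)^{2/3},\sqrt n\big\}\qquad\text{for all }n\ge n_0\text{ and }M\ge1 .
\]
\item The rule $\pi_t^\circ=\bar\pi^\circ(t,x_0-n^{-1/3}q_{t-})$ has shortfall $O(n^{2/3})$. Hence $S_n(\A_1)$ is of exact order $n^{2/3}$.
\item For fixed $\rho\ge0$ and $M=\lfloor n^\rho\rfloor$, both $S_n(\A_M)$ and $S_n(\A_M\cap\Aof)$ are of the form
\[
n^{\max\{2(1-\rho)/3,\;1/2\}+o(1)} .
\]
\end{enumerate}
\end{theorem}

Part (i) is proved in Appendix~\ref{app:memory}, and parts (ii) and (iii) in Appendix~\ref{app:upper}.

The exponents can be understood as follows. If each trade moves the quotes by $1/\beta$, random order flow causes mispricing that costs about $n/\beta$. To follow a price move of order one, a fixed curve must take on inventory of order $\beta$, which costs $\beta^2$. The best choice is $\beta=n^{1/3}$. With $M$ curves, each one need only cover a price range of length $1/M$, and the second cost falls to $\beta^2/M^2$.

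If $f(t,x)=(1+e^{-\sigma x})^{-1}$, then $f(t,x_0-n^{-1/3}q)$ is the marginal price of an LMSR with liquidity parameter $n^{1/3}/\sigma$. The rule in (ii) is then this LMSR with markups that depend on time and on its own price, and no rule in $\A_1$ improves on its order.

\subsection{An Arbitrage-Free Mechanism without an Oracle}
A rule that depends on the order of past trades might be exploited by a trader who chooses that order. The next result shows that this can be excluded at no asymptotic cost.

\begin{theorem}\label{thm:safe}
Let Assumption~\ref{ass:global} hold and let $\eta>0$. For all sufficiently large $n$, there is an oracle-free rule $\pi$ whose quotes change only at trades and which satisfies
\[
S_n(\pi)\le(\Cinv+\Cinfo+\eta)\sqrt n .
\]
Moreover, the following holds for every finite sequence of trades against its active quotes, at arbitrary times in $[0,T]$.
\begin{enumerate}[(i)]
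\item The inventory satisfies $|q|\le\lceil n^{3/10}\rceil$, and a quote is withdrawn only if its execution would violate this bound.
\item Every nonempty block of consecutive trades gives the market maker a strictly positive profit for at least one value of $Y$. In particular, every such block that restores the inventory increases her cash.
\item $X_T+q_TY\ge-\lceil n^{3/10}\rceil$ for both values of $Y$.
\end{enumerate}
\end{theorem}

Apart from truncations and a stronger skew shortly before settlement, the mechanism is simple. It maintains an estimate $\widehat L$ of the latent belief through
\[
d\widehat L_t=\frac1{\sqrt n}\sum_\circ\omega^\circ(t,\widehat L_{t-})\big(dN_t^\circ-n\Lambda^\circ(t,\widehat L_{t-},\pi_t^\circ)\,dt\big),
\]
with gains
\begin{equation}\label{eq:gain}
\omega^\circ(t,x):=\frac{(\partial_x\Lambda^\circ)(t,x,\bar\pi^\circ)}{\lambda\sqrt I}.
\end{equation}
After each trade it posts the quotes $\Pi^\circ$ for the reservation price $\bar y-kq/\sqrt n$, with all coefficients evaluated at $\widehat L$. The precise definition and the proof are in Appendix~\ref{app:mechanism}.

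\section{Conclusion}\label{sec:conclusion}
In a liquid binary market, quoting from time and inventory alone produces a shortfall larger than that of the order book by a factor of order $n^{1/6}$. This factor disappears once the mechanism may remember its trades, even if it receives no outside information. Up to a factor $n^{o(1)}$ in the shortfall, $(\frac14+o(1))\log_2n$ bits of memory are necessary and sufficient.

These results concern a monopolist who knows the model coefficients and whose spread does not shrink with $n$. The shortfall estimates assume the intensity model, whereas the guarantees (i)--(iii) of Theorem~\ref{thm:safe} hold for arbitrary traders. Rules that read cumulative volume or accumulated fees, such as that of \citet{OthmanEtAl2013}, are not in $\A_1$. They are subject to Theorem~\ref{thm:oracle}, but we do not claim the bound $n^{2/3}$ for them. We also leave open the sharp constant for $\A_1$.

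\appendix

\section{Auxiliary Results}\label{app:aux}
Assumption~\ref{ass:global} is in force in all appendices. Constants $c,C$ may change from line to line and, unless stated otherwise, do not depend on $n$, $M$, or the strategy. Omitted arguments are $(t,L_t)$. By (A1) and Gronwall's lemma, $\sup_t|L_t|$ has Gaussian tails, so tame functions of $(t,L_t)$ have moments of all orders. The number of trades is dominated by a Poisson variable with mean $Cn$. These two facts justify taking expectations in It\^o's formula below.

\begin{proof}[Proof of Proposition~\ref{prop:static}]
(i) As in \citet{Gueant2017} and \citet{FeilNendel2026}, consider $u^\circ(\pi):=\pi+\Lambda^\circ/\partial_\pi\Lambda^\circ$. By (A2), $\partial_\pi u^\circ$ is tame positive. Also
\[
u^b(0)=0,\quad u^b(1)>1,\quad u^a(0)<0,\quad u^a(1)=1 .
\]
The $\pi$-derivative of $\iota^\circ\Lambda^\circ(y-\pi)$ is $|\partial_\pi\Lambda^\circ|(y-u^\circ)$. Hence the unique maximizer is $\Pi^\circ=(u^\circ)^{-1}(y)$. By implicit differentiation, $\Pi^\circ$ is tame and $\partial_y\Pi^\circ$ is tame positive. With $d:=\pi-\Pi^\circ$, integration gives \eqref{eq:regret} with
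\[
h^\circ=\int_0^1\!\!\int_0^1 s\,|\partial_\pi\Lambda^\circ|(\Pi^\circ+sd)\;\partial_\pi u^\circ(\Pi^\circ+ss'd)\,ds'\,ds .
\]
This function is tame positive. Setting $d=0$ gives the first identity in \eqref{eq:identities}.

(ii) We have $\partial_yH^\circ=\iota^\circ\Lambda^\circ(\Pi^\circ)$. Thus $\partial^2_{yy}H^\circ=|\partial_\pi\Lambda^\circ|\,\partial_y\Pi^\circ$ is tame positive, which gives the claims on $D$. Since $\partial_yH$ is negative at $y=0$ and positive at $y=1$, it has a unique zero $\bar y$. This zero is tame, and the two intensities agree there.

(iii) Both $H^b$ and $H^a$ are nonnegative, $H^b$ increases in $y$, and $H^a$ decreases. Therefore
\[
\lambda\ge\bar H\ge\min_\circ H^\circ(\tfrac12)\ge\tfrac14\min\{\Lambda^b(\tfrac14),\Lambda^a(\tfrac34)\},
\]
so $\lambda$ is tame positive. The same follows for $\bar\pi^b$ and $1-\bar\pi^a$, because $\Lambda^b/\pi$ and $\Lambda^a/(1-\pi)$ are tame, and for $|\bar y-\bar\pi^\circ|=\lambda/|\partial_\pi\Lambda^\circ|$. By (A3), $\kappa$ is tame positive, and so is $I\ge\kappa^2/(2\lambda)$. Differentiating the identity $\Lambda^b(t,x,\bar\pi^b)=\Lambda^a(t,x,\bar\pi^a)$ in $x$ gives the last formula in \eqref{eq:identities}.
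\end{proof}

For a strategy $\pi$, let $r_t:=\sum_\circ r^\circ(t,L_t,\bar y(t,L_t),\pi_t^\circ)$ and
\[
K_n:=\E\int_0^T\big(nr_t+\gamma\varsigma^2q_t^2\big)\,dt,\qquad \Kend_n:=\gamma_T\,\E\big[p_T(1-p_T)q_T^2\big].
\]
By \eqref{eq:regret},
\begin{equation}\label{eq:dev}
|\pi_t^\circ-\bar\pi^\circ(t,L_t)|\le Ce^{C|L_t|}\sqrt{r_t}.
\end{equation}

\begin{lemma}\label{lem:decomp}
For every $\pi\in\A$,
\[
\big|S_n(\pi)-K_n-\Kend_n\big|\le C\Big(\sqrt{K_n}+\sqrt{\Kend_n}\Big).
\]
In particular, $S_n(\pi)\ge K_n-C\sqrt{K_n}-C$.
\end{lemma}

\begin{proof}
Write $\bar y_t:=\bar y(t,L_t)$. Integration by parts gives
\[
X_T+q_T\bar y_T=\sum_\circ\int_0^T\iota^\circ(\bar y_t-\pi_t^\circ)\,dN_t^\circ+\int_0^Tq_{t-}\,d\bar y_t .
\]
The first term on the right has expectation $n\,\E\int_0^T(\bar H-r_t)\,dt$. Hence
\[
S_n(\pi)-K_n-\Kend_n=-\E\int_0^Tq_t\,\mathcal L\bar y\,dt-\E\big[q_T(p_T-\bar y_T)\big].
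\]
Now apply the Cauchy--Schwarz inequality, noting that $|\mathcal L\bar y|/\varsigma$ and $1/(f(1-f))$ are bounded by $Ce^{C|x|}$.
\end{proof}

\section{The Lower Bounds in Theorem~\ref{thm:oracle}}\label{app:oracle}
By Lemma~\ref{lem:decomp}, it suffices to bound $\liminf K_n/\sqrt n$ from below along an arbitrary sequence of strategies. Passing to a subsequence, we may assume that $K_n=O(\sqrt n)$. In particular,
\begin{equation}\label{eq:rsmall}
\E\int_0^Tr_t\,dt=O(n^{-1/2}).
\end{equation}
In this appendix, constants may depend on the fixed test functions $w$ and $\psi$.

\subsection{The Cost of Inventory}
Fix $\eta\in(0,1)$ and a smooth function $w$ with compact support in $(0,T)\times\R$ such that $0\le w\le(1-\eta)k$. Let $Q:=\lceil n^{1/3}\rceil$. Put $\varphi(q):=q^2/2$ for $|q|\le Q$ and $\varphi(q):=Q|q|-Q^2/2$ otherwise. The differences $d^\circ(q):=\iota^\circ(\varphi(q+\iota^\circ)-\varphi(q))$ satisfy
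\[
|d^\circ(q)|\le\min\{|q|+\tfrac12,\,Q\},\qquad d^b(q)-d^a(q)\ge\1_{\{|q|<Q\}} .
\]
Define
\[
y^\circ(t,x,q):=\bar y(t,x)-n^{-1/2}w(t,x)\,d^\circ(q).
\]
Then $y^\circ-\bar y$ and its $x$-derivative are $O(n^{-1/6})$ uniformly, and $y^\circ\in(0,1)$ for large $n$. Let
\[
\tilde r^\circ_t:=r^\circ\big(t,L_t,y^\circ(t,L_t,q_{t-}),\pi_t^\circ\big)\ge0,\qquad
\Delta_t:=\sum_\circ\big(H^\circ(y^\circ)-H^\circ(\bar y)\big).
\]
By the definition of $r^\circ$,
\[
\tilde r_t^b+\tilde r_t^a-r_t=\Delta_t+n^{-1/2}w\sum_\circ\iota^\circ d^\circ(q_{t-})\,\Lambda^\circ(t,L_t,\pi_t^\circ).
\]
The process $n^{-1/2}w(t,L_t)\varphi(q_t)$ vanishes at times $0$ and $T$. Its drift is $n$ times the last term above, plus $n^{-1/2}\varphi(q_t)\,\mathcal Lw$. The latter has expected integral $O(n^{-1/2}K_n)=O(1)$. Therefore
\[
\E\int_0^Tnr_t\,dt=\E\int_0^Tn\big(\tilde r_t^b+\tilde r_t^a-\Delta_t\big)\,dt+O(1).
\]
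Since $\partial_yH^\circ(\bar y)=\iota^\circ\lambda$ and $Dk^2/2=\gamma\varsigma^2$, Taylor's formula gives, for large $n$,
\begin{align*}
n\Delta_t&\le-\sqrt n\,\lambda w\,(d^b-d^a)+\tfrac12\big(D+Cn^{-1/6}\big)w^2\big(|q_{t-}|+\tfrac12\big)^2\\
&\le-\sqrt n\,\lambda w\,\1_{\{|q_{t-}|<Q\}}+\gamma\varsigma^2q_{t-}^2+C .
\end{align*}
Moreover, $\E\int_0^T\lambda w\,\1_{\{|q_t|\ge Q\}}\,dt\le CK_n/Q^2\to0$. We conclude that
\begin{equation}\label{eq:split}
\frac{K_n}{\sqrt n}\ge\E\int_0^T\lambda w\,dt+\sqrt n\,\sum_\circ\E\int_0^T\tilde r_t^\circ\,dt-o(1).
\end{equation}
Dropping the second term and letting $w$ increase to $k$ proves the lower bound for $\A$.

\subsection{The Cost of Inference}
Now let the strategies be oracle-free. In view of \eqref{eq:split}, it suffices to show, for fixed $w$ and each side $\circ$, that
\begin{equation}\label{eq:infogoal}
\liminf_{n\to\infty}\sqrt n\,\E\int_0^T\tilde r_t^\circ\,dt\ge\E\int_0^T\frac{g^2}{\sqrt I}\,dt,
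\qquad g:=\sqrt{\bar h^\circ}\,\partial_x\bar\pi^\circ .
\end{equation}
With $y^\circ=y^\circ(t,x,q_{t-})$, define the random function
\[
G_t(x):=\sqrt{h^\circ(t,x,y^\circ,\pi_t^\circ)}\,\big(\Pi^\circ(t,x,y^\circ)-\pi_t^\circ\big).
\]
It is determined by the seed and the trades, and $G_t(L_t)^2=\tilde r_t^\circ$. Both $|G_t|$ and $|G_t'|$ are bounded by $Ce^{C|x|}$. By \eqref{eq:dev} and \eqref{eq:rsmall},
\begin{equation}\label{eq:Gprime}
|G_t'(L_t)-g(t,L_t)|\le Ce^{C|L_t|}\big(n^{-1/6}+\sqrt{r_t}\big)\longrightarrow0\quad\text{in }L^1(\P\otimes dt).
\end{equation}

\emph{Step 1: Integration by parts.} Fix $s<t$ and an $\F_s$-measurable $C^1$ function $u$ on $[s,t]$ with $u(s)=0$ and $u(t)=1$. Write $\Lambda_v^\bullet:=\Lambda^\bullet(v,L_v,\pi_v^\bullet)$ and
\[
\Xi_t:=\int_s^t(\dot u-u\,\partial_x\mu)\,dW_v-\sum_{\bullet\in\{b,a\}}\int_s^tu\,\partial_x\log\Lambda_v^\bullet\,\big(dN_v^\bullet-n\Lambda_v^\bullet\,dv\big).
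\]
We claim that
\begin{equation}\label{eq:ibp}
\E\big[G_t'(L_t)\mid\F_s\big]=\E\big[G_t(L_t)\,\Xi_t\mid\F_s\big].
\end{equation}
Work conditionally on $\F_s$. Consider the reference law under which $L$ has its original distribution and, after time $s$, $N^b$ and $N^a$ are Poisson processes of rate $n$, independent of each other and of $L$. The true law on $[s,t]$ has density
\[
\mathcal D=\prod_\bullet\bigg(\exp\Big(n\int_s^t(1-\Lambda_v^\bullet)\,dv\Big)\prod_{v\in(s,t]:\,\Delta N_v^\bullet=1}\Lambda_v^\bullet\bigg).
\]
Fix the paths of $N^b$ and $N^a$. \emph{Since the strategy is oracle-free, this fixes the quotes.} Then $\Phi(L):=G_t(L_t)\mathcal D$ is a differentiable functional of the path $L$. Its derivative in the direction $u$ is
\[
\partial_u\Phi=\mathcal D\,\bigg(G_t'(L_t)+G_t(L_t)\sum_\bullet\int_s^tu\,\partial_x\log\Lambda_v^\bullet\,\big(dN_v^\bullet-n\Lambda_v^\bullet\,dv\big)\bigg).
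\]
For real $\delta$, put $\alpha^\delta_v:=\delta\dot u+\mu(v,L_v)-\mu(v,L_v+\delta u)$. This process is bounded by a multiple of $|\delta|$. Girsanov's theorem gives
\[
\E\bigg[\Phi(L+\delta u)\exp\Big(-\int_s^t\alpha^\delta\,dW-\frac12\int_s^t(\alpha^\delta)^2\,dv\Big)\bigg]=\E[\Phi(L)],
\]
where only $L$ is integrated. Differentiating at $\delta=0$ yields
\[
\E[\partial_u\Phi]=\E\bigg[\Phi\int_s^t(\dot u-u\,\partial_x\mu)\,dW\bigg].
\]
Integrating over $N^b$ and $N^a$ gives \eqref{eq:ibp}. Both operations are justified because $|\Phi|$ and $|\partial_u\Phi|$ are bounded by $C_{n,u}^{\,1+N^b_t+N^a_t}e^{C\sup|L|}$.

\emph{Step 2: The size of $\Xi_t$.} Let $\ell:=n^{-1/3}$. For $t\in[\ell,T]$, choose
\[
s:=t-\ell,\qquad\theta:=\sqrt{nI(s,L_s)},\qquad u(v):=\frac{\sinh(\theta(v-s))}{\sinh(\theta\ell)} .
\]
Then $0\le u(v)\le e^{-\theta(t-v)}$, $\int_s^t|u\dot u|\,dv=\frac12$, and $\int_s^t(\dot u^2+\theta^2u^2)\,dv=\theta\coth(\theta\ell)$. The three stochastic integrals in $\Xi_t$ are orthogonal. With $I_v:=\sum_\bullet\Lambda_v^\bullet(\partial_x\log\Lambda_v^\bullet)^2$, we obtain
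\[
\E[\Xi_t^2\mid\F_s]\le\theta\coth(\theta\ell)+C+n\,\E\bigg[\int_s^tu^2\,|I_v-I(s,L_s)|\,dv\Bigm|\F_s\bigg].
\]
By \eqref{eq:dev},
\[
|I_v-I(s,L_s)|\le Ce^{C\sup|L|}\big(\sqrt{r_v}+\ell+|L_v-L_s|\big).
\]
Let $\psi$ be continuous with compact support in $(0,T)\times\R$, and write $\psi_s:=\psi(s,L_s)$. On $\{\psi_s\ne0\}$ we have $c\sqrt n\le\theta\le C\sqrt n$. Multiply the bound on $\E[\Xi_t^2\mid\F_s]$ by $\psi_s^2$, take expectations, and integrate over $t$. By Fubini's theorem, the Cauchy--Schwarz inequality, and \eqref{eq:rsmall}, the last term contributes $O(\sqrt n\,(n^{-1/4}+\sqrt\ell))$. Hence
\begin{equation}\label{eq:score}
\int_\ell^T\E\big[\psi_{t-\ell}^2\,\Xi_t^2\big]\,dt\le\sqrt n\,\E\int_0^T\psi^2\sqrt I\,dt+o(\sqrt n).
\end{equation}

\emph{Step 3: Conclusion.} We have
\[
\sqrt n\,G_t(L_t)^2\ge2\psi_{t-\ell}\,G_t(L_t)\,\Xi_t-n^{-1/2}\psi_{t-\ell}^2\,\Xi_t^2 .
\]
By \eqref{eq:Gprime}, \eqref{eq:ibp}, and \eqref{eq:score}, the left-hand side of \eqref{eq:infogoal} is at least
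\[
\E\int_0^T\big(2\psi g-\psi^2\sqrt I\big)\,dt .
\]
Take $\psi$ to be $g/\sqrt I$ times cutoff functions increasing to one. This proves \eqref{eq:infogoal}, and hence the lower bound for $\Aof$.\qed

\section{Proof of Theorem~\ref{thm:memory}(i)}\label{app:memory}
Appendix~\ref{app:oracle} shows that $K_n\ge c\sqrt n$ for all strategies and all large $n$. By Lemma~\ref{lem:decomp}, it remains to prove that every $\pi=\Psi(t,q_{t-},Z_t)\in\A_M$ satisfies
\begin{equation}\label{eq:memgoal}
K:=\max\{K_n,1\}\ge c\,(n/M)^{2/3}.
\end{equation}

\emph{Step 1: Localization.} Since $\kappa>0$, \eqref{eq:identities} provides a side $\circ$, points $x_1<x_2$, and times $0<t_0<t_1<t_2<T$ such that $|\partial_x\bar\pi^\circ|\ge c$ on $[t_0,t_2]\times[x_1,x_2]$. The event
\[
A:=\{L_t\in[x_1,x_2]\text{ for all }t\in[t_0,t_2]\}
\]
has positive probability by Girsanov's theorem. By interior parabolic regularity, $L_t$ has a density that is bounded on $[x_1,x_2]$, uniformly in $t\in[t_1,t_2]$.

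\emph{Step 2: Few inventory levels give accurate quotes.} Let $Q\ge1$, $\delta>0$, and $\ell\in(0,t_1-t_0]$. Fix $t\in[t_1,t_2]$ and consider the random set
\[
\mathcal E:=\big\{j\in\Z:\ |j|\le Q,\ |\Psi^\circ(t,j,z)-\bar\pi^\circ(t,L_t)|\le\delta\text{ for some }z\le M\big\}.
\]
It depends on $W$ only. On $A$, for each pair $(j,z)$, the inequality confines $L_t$ to a deterministic interval of length at most $C\delta$. Hence
\begin{equation}\label{eq:count}
\E[\1_A\,\#\mathcal E]\le CQM\delta .
\end{equation}

\emph{Step 3: Steering the inventory into a small set is costly.} We claim that
\begin{equation}\label{eq:steer}
\P(A,\ q_t\in\mathcal E)\le\frac{CQM\delta}{\sqrt{n\ell}}+C\,\E\int_{t-\ell}^tnr_v\,dv .
\end{equation}
Enlarge the filtration by the whole path of $W$. The Poisson measures are independent of $W$, so the intensities of $N^b$ and $N^a$ are unchanged. Condition on a path in $A$. For $v\in[t-\ell,t]$, let $\zeta_v$ be the difference of two auxiliary independent Poisson variables, each with mean $n\int_v^t\lambda(s,L_s)\,ds$. Define
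\[
V(v,j):=\log\E^\zeta\big[\exp\big(\1_{\mathcal E}(j+\zeta_v)\big)\big]\in[0,1].
\]
Then $V(t,\cdot)=\1_{\mathcal E}$. A Poisson law with mean $a$ has atoms of size at most $C/\sqrt a$, so
\[
V(t-\ell,j)\le C\,\#\mathcal E/\sqrt{n\ell}\qquad\text{for all }j .
\]
With $z^\bullet:=V(v,j+\iota^\bullet)-V(v,j)\in[-1,1]$, the backward equation for $e^V$ reads
\[
\partial_vV+n\lambda\sum_\bullet(e^{z^\bullet}-1)=0 .
\]
We have $e^z-1\ge z+z^2/4$ on $[-1,1]$. With $\Lambda_v^\bullet=\Lambda^\bullet(v,L_v,\pi_v^\bullet)$, the drift of $V(v,q_v)$ is therefore
\[
n\sum_\bullet\big(\Lambda_v^\bullet z^\bullet-\lambda(e^{z^\bullet}-1)\big)\le n\sum_\bullet\frac{(\Lambda_v^\bullet-\lambda)^2}{\lambda}\le Cnr_v,
\]
where the last step uses \eqref{eq:dev} on $A$. Dynkin's formula and \eqref{eq:count} give \eqref{eq:steer}.

\emph{Step 4: Conclusion.} Almost surely $q_t=q_{t-}$. If $q_t\notin\mathcal E$, then either $|q_t|>Q$ or $|\pi_t^\circ-\bar\pi^\circ(t,L_t)|>\delta$. By Markov's inequality and \eqref{eq:dev},
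\[
\P(A,\ q_t\notin\mathcal E)\le C\,\frac{\E[\gamma\varsigma^2q_t^2]}{Q^2}+C\,\frac{\E[r_t]}{\delta^2}.
\]
Add \eqref{eq:steer} and integrate over $t\in[t_1,t_2]$. This gives
\[
1\le C_0\bigg(\frac K{Q^2}+\frac K{n\delta^2}+\ell K+\frac{QM\delta}{\sqrt{n\ell}}\bigg),
\]
where $C_0$ depends only on the model. Let $C_1:=\max\{1,\,6C_0,\,(t_1-t_0)^{-1}\}$ and choose $Q^2=n\delta^2=1/\ell=C_1K$. The first three terms contribute at most $\frac12$ in total. Hence $\frac12\le C_0M(C_1K)^{3/2}/n$, which is \eqref{eq:memgoal}.\qed

\section{The Upper Bounds}\label{app:upper}
A sequence of events is \emph{negligible} if its probability is $O(n^{-j})$ for every $j$. Let $R:=(\log n)^{2/3}$. Then $\{\sup_t|L_t|\ge R\}$ is negligible. For $|x|\le R+2$, tame functions and $\mu$ are bounded by $n^{o(1)}$, and tame positive functions are at least $n^{-o(1)}$. All such bounds are deterministic. The random variables whose expectations define $K_n$ and $\Kend_n$ have polynomially bounded second moments, so negligible events contribute $o(1)$ to them.

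\subsection{A Tracking Lemma}

\begin{lemma}\label{lem:track}
Let $\varepsilon\in(0,\frac1{100}]$, $d\in\{1,2\}$, and $\theta=\theta_n\in[\sqrt n,n]$. Let $B$ and $\Gamma$ be tame $d\times d$ matrix functions, independent of $n$, with $B$ lower triangular and with tame positive diagonal entries of $B$. For each $n$, let $\sigma$ be a stopping time such that $\{\sigma\le T\}$ is negligible and $|L|\le R$ on $[0,\sigma\wedge T]$. Let $\xi$ be an adapted c\`adl\`ag process with $\xi_0=0$, and put $\tau:=\sigma\wedge\inf\{t:|\xi_t|\ge n^\varepsilon\}$. Suppose that, for large $n$, on $[0,\tau\wedge T]$,
\[
d\xi_t=\theta\big(-B(t,L_t)\xi_t+e_t\big)\,dt+d\mathcal M_t,\qquad
d\langle\mathcal M\rangle_t=\theta\big(\Gamma(t,L_t)+e_t'\big)\,dt,
\]
where $\mathcal M$ is a martingale with jumps bounded by one and $|e_t|+|e'_t|\le n^{-\varepsilon}$.

Then $\{\tau\le T\}$ is negligible. Moreover, let $\Sigma$ solve $B\Sigma+\Sigma B^\top=\Gamma$. For every tame matrix function $F$,
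\[
\E\big[\1_{\{\tau>t\}}\,\xi_t^\top F(t,L_t)\,\xi_t\big]\longrightarrow\E\big[\operatorname{tr}(F\Sigma)(t,L_t)\big],
\]
both at $t=T$ and in $L^1([0,T],dt)$.
\end{lemma}

\begin{proof}
For $d=2$, use the inner product with norm $\|\xi\|^2=c_n\xi_1^2+\xi_2^2$. Since $B$ is triangular, we can choose $1\le c_n=n^{o(1)}$ such that $\langle\xi,B\xi\rangle\ge n^{-o(1)}\|\xi\|^2$ for $|x|\le R$. For $d=1$, this holds with the usual norm. In particular,
\begin{equation}\label{eq:decay}
|e^{-vB(t,x)}|\le n^{o(1)}\exp(-n^{-o(1)}v)\qquad\text{for }v\ge0,\ |x|\le R .
\end{equation}
Fix an integer $j\ge1$. By It\^o's formula and the bound on the jumps, the drift of $\|\xi\|^{2j}$ before $\tau$ is at most
\[
\theta\Big(-n^{-o(1)}\|\xi\|^{2j}+n^{o(1)}\big(1+\|\xi\|^{2j-1}\big)\Big)\le\theta\,n^{o(1)} .
\]
Thus $\E|\xi_{\tau\wedge T}|^{2j}\le n^{1+o(1)}$ and $\P(\tau\le T,\ \tau<\sigma)\le n^{1-2j\varepsilon+o(1)}$. Since $j$ is arbitrary, $\{\tau\le T\}$ is negligible.

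Let $\ell:=n^\varepsilon/\theta\le n^{\varepsilon-1/2}$, $t\in[\ell,T]$, and $s:=t-\ell$. A subscript $s$ on $B$, $F$, or $\Sigma$ denotes evaluation at $(s,L_s)$. Put
\[
V:=\int_s^t\1_{\{v\le\tau\}}\,e^{-\theta(t-v)B_s}\,d\mathcal M_v .
\]
By \eqref{eq:decay}, $\E|V|^2\le n^{o(1)}$. By the Burkholder--Davis--Gundy inequality, $\E|V|^4$ is polynomially bounded. On $\{\tau>t\}$, variation of constants gives
\[
\xi_t-V=e^{-\theta\ell B_s}\xi_s+\theta\int_s^te^{-\theta(t-v)B_s}\big(e_v+(B_s-B(v,L_v))\xi_v\big)\,dv .
\]
The first term decays faster than any power of $n$. The oscillation of $L$ on $[s,t]$ has $L^2$ norm $O(\sqrt\ell)$. Hence the $L^2$ norm of $\1_{\{\tau>t\}}(\xi_t-V)$ is at most $n^{o(1)}(n^{-\varepsilon}+n^\varepsilon\sqrt\ell)\le n^{-\varepsilon+o(1)}$. Replacing $F(t,L_t)$ by $F_s$ costs at most $n^{2\varepsilon+o(1)}\sqrt\ell$. Since $\{\tau\le T\}$ is negligible,
\[
\E\big[\1_{\{\tau>t\}}\xi_t^\top F(t,L_t)\xi_t\big]=\E[V^\top F_sV]+o(1).
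\]
Apply It\^o's isometry to the right-hand side. Replacing $\1_{\{v\le\tau\}}(\Gamma(v,L_v)+e_v')$ by $\1_{\{s<\tau\}}\Gamma(s,L_s)$ costs at most $n^{-\varepsilon+o(1)}$. Since $\Sigma=\int_0^\infty e^{-vB}\Gamma e^{-vB^\top}dv$, \eqref{eq:decay} gives
\[
\E[V^\top F_sV]=\E\big[\1_{\{s<\tau\}}\operatorname{tr}(F_s\Sigma_s)\big]+o(1).
\]
Solving the triangular Lyapunov equation entry by entry shows that $\Sigma$ is tame. The claimed convergence follows, uniformly in $t\in[\ell,T]$. The interval $[0,\ell]$ contributes at most $\ell n^{2\varepsilon+o(1)}\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:memory}(ii) and (iii)}
Let $0\le\rho<\frac14$ and $0<\varepsilon<\min\{\frac1{100},\frac{1-4\rho}6\}$. For an integer $1\le m\le n^\rho$, put $\beta:=(nm^2)^{1/3}$. Consider a rule of the form
\[
\pi_t^\circ=\bar\pi^\circ(t,\widehat L_{t-}),\qquad\widehat L_t:=a_t-q_t/\beta,
\]
where the center $a$ is adapted and Lipschitz, with $a_0=x_0$ and $|\dot a|\le m\log n$. Set
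\[
\xi:=\sqrt\beta\,(\widehat L-L),\qquad\theta:=n/\beta=(n/m)^{2/3},\qquad\sigma:=\inf\{t:|L_t|\ge R\}.
\]
Before the time $\tau$ of Lemma~\ref{lem:track}, \eqref{eq:identities} and Taylor's formula show that $q$ has drift
\[
n\big(\kappa\,(\widehat L-L)+O(n^{o(1)}|\widehat L-L|^2)\big).
\]
The martingale part of $\xi$ has bracket rate $n(\Lambda^b+\Lambda^a)/\beta+\beta$. Thus $\xi$ has the form required in Lemma~\ref{lem:track}, with $B=\kappa$, $\Gamma=2\lambda$, and
\[
|e|+|e'|\le n^{o(1)}\big(n^{2\varepsilon}\beta^{-1/2}+m^2n^{-1/2}+(m^4/n)^{1/3}\big)\le n^{-\varepsilon}
\]
for large $n$. Hence, outside a negligible event,
\begin{equation}\label{eq:close}
\sup_t|\widehat L_t-L_t|\le n^\varepsilon\beta^{-1/2}\le1/m .
\end{equation}

\emph{Part (ii).} Take $\rho=0$, $m=1$, and $a\equiv x_0$. Before $\tau$, for almost every $t$,
\[
nr_t=\theta\Big(\xi_t^2\sum_\circ\bar h^\circ(\partial_x\bar\pi^\circ)^2+o(1)\Big)
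\]
with a uniform error. By Lemma~\ref{lem:track}, $\E\int_0^Tnr_t\,dt=O(\theta)=O(n^{2/3})$. On the event \eqref{eq:close}, $|q_t|\le\beta(|L_t-x_0|+1)$, so both inventory penalties are $O(\beta^2)=O(n^{2/3})$. Lemma~\ref{lem:decomp} gives the claim.

\emph{Part (iii).} The lower bound is part (i), and the case $\rho=0$ is part (ii). Let $0<\rho<\frac14$, $m:=\lfloor n^\rho/(\log n)^2\rfloor$, and $t_i:=i/m^2$. Put $z_{-1}=z_0:=x_0$. For $i\ge1$, let $z_i$ be the point nearest to $\widehat L_{t_i}$ in
\[
\big\{z\in x_0+m^{-1}\Z:\ |z|\le R+2,\ |z-z_{i-1}|\le(\log n)/m\big\},
\]
with ties broken to the left. On $[t_i,t_{i+1}]$, let $a$ move linearly from $z_{i-1}$ to $z_i$. This defines an oracle-free rule with $|\dot a|\le m\log n$. Its memory state on $(t_i,t_{i+1}]$ is the pair $(z_{i-1},z_i)$, which takes $O(mR\log n)=o(n^\rho)$ values.

Outside a negligible event, \eqref{eq:close} holds, $\sup|L|<R$, and $L$ oscillates by at most $R/m$ on each $[t_i,t_{i+1}]\cap[0,T]$. For large $n$, we have $R+4\le\log n$. Induction on $i$ then shows that the two constraints on $z_i$ do not bind and that $|z_i-L_{t_i}|\le2/m$. It follows that
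\[
|q_t|=\beta\,|a_t-\widehat L_t|\le(2R+3)\,\beta/m=(2R+3)\,(n/m)^{1/3}.
\]
On the same event, $nr_t\le n^{2\varepsilon+o(1)}\theta$. Therefore $K_n+\Kend_n\le n^{2\varepsilon+o(1)}(n/m)^{2/3}$. Since $\varepsilon$ is arbitrarily small, Lemma~\ref{lem:decomp} gives the upper bound $n^{2(1-\rho)/3+o(1)}$. For $\rho\ge\frac14$, use the rules for exponents $\rho'<\frac14$ and let $\rho'\uparrow\frac14$.\qed

\subsection{The Upper Bounds in Theorem~\ref{thm:oracle} and Proof of Theorem~\ref{thm:safe}}\label{app:mechanism}
Let $\varepsilon:=\frac1{100}$ and $\theta:=\sqrt n$. Fix a smooth function $\chi\colon[0,T]\to[1,\infty)$ and put
\[
\widehat y(t,x,q):=\bar y(t,x)-\chi(t)\,k(t,x)\,q/\sqrt n .
\]
Define
\[
C_\chi:=\E\int_0^T\frac{\chi+\chi^{-1}}2\,\lambda k\,dt+\frac{\gamma_T}{\chi(T)}\,\E\bigg[p_T(1-p_T)\,\frac{\lambda}{kD}(T,L_T)\bigg].
\]
Choose $\chi(T)$ large, and then choose $\chi\le\chi(T)$ equal to one outside a short interval before $T$. This shows that $\inf_\chi C_\chi=\Cinv$.

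\emph{Step 1: The order book.} Quote $\Pi^\circ(t,L_t,\widehat y(t,L_t,q_{t-}))$, with $\widehat y$ truncated to $[0,1]$. Let $\xi:=n^{-1/4}q$ and $\sigma:=\inf\{t:|L_t|\ge R\}$. Before $\tau$ the truncation is inactive, and $q$ has drift $n\,\partial_yH(\widehat y)$. By Taylor's formula, Lemma~\ref{lem:track} applies with $B=\chi kD$ and $\Gamma=2\lambda$, so $\Sigma=\lambda/(\chi kD)$. By \eqref{eq:identities}, $\sum_\circ\bar h^\circ(\partial_y\Pi^\circ)^2=D/2$. Hence, before $\tau$,
\[
nr_t+\gamma\varsigma^2q_t^2=\sqrt n\,\big(\tfrac12Dk^2(\chi^2+1)\,\xi_t^2+o(1)\big)
\]
for almost every $t$. Lemmas~\ref{lem:track} and~\ref{lem:decomp} give $S_n(\pi)/\sqrt n\to C_\chi$. This proves the upper bound for $\A$.

\emph{Step 2: The oracle-free mechanism.} Let $Q:=\lceil n^{3/10}\rceil$. The mechanism keeps a clock $\vartheta$ with $\vartheta_0=0$. The clock runs at unit speed, but pauses while more than $n^{-9/10}$ has elapsed since the last trade, or since time zero if there has been none. With $\omega^\circ$ from \eqref{eq:gain} and $\phi(x):=\min\{1,(R+2-|x|)^+\}$, let $\widehat L_0:=x_0$ and
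\[
d\widehat L_t=\frac{\phi(\widehat L_{t-})}{\sqrt n}\sum_\circ\omega^\circ(\vartheta_t,\widehat L_{t-})\big(dN_t^\circ-n\Lambda^\circ(\vartheta_t,\widehat L_{t-},\pi_t^\circ)\,d\vartheta_t\big).
\]
At time zero and immediately after each trade, the mechanism posts
\begin{equation}\label{eq:post}
\Pi^\circ\big(\vartheta,\widehat L,\widehat y(\vartheta,\widehat L,q)\big),\qquad\circ\in\{b,a\},
\end{equation}
and keeps these quotes until the next trade. It withdraws the bid if $q=Q$ and the ask if $q=-Q$. Property (i) of Theorem~\ref{thm:safe} holds by construction.

For large $n$, the following facts hold along every sequence of trades. The cutoff keeps $|\widehat L|\le R+2$, so $|\widehat y-\bar y|\le n^{-1/5+o(1)}$. By Proposition~\ref{prop:static}(iii), there is $\delta_n=n^{-o(1)}$ such that the values in \eqref{eq:post} satisfy
\begin{equation}\label{eq:margin}
\min\big\{\Pi^b,\ \widehat y-\Pi^b,\ \Pi^a-\widehat y,\ 1-\Pi^a\big\}\ge\delta_n .
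\end{equation}
From one posting up to and including the next, $\vartheta$ changes by at most $n^{-9/10}$, $\widehat L$ by at most $n^{-2/5+o(1)}$, and $q$ by one. Over such a period,
\begin{equation}\label{eq:step}
\widehat y\text{ and the values in \eqref{eq:post} change by at most }n^{-2/5+o(1)} .
\end{equation}

\emph{Step 3: The pathwise guarantees.} Number a block of consecutive trades by $i=1,\dots,l$. Let $y_i\in(0,1)$ be the reservation price behind the quote executed in trade $i$. Let $d_i$ be the change of inventory over the first $i$ trades of the block, with $d_0=0$. Then $|d_i|\le2Q$. By \eqref{eq:margin}, trade $i$ changes the cash by at least $\delta_n-(d_i-d_{i-1})y_i$. If $\Delta X$ is the total change of cash, summation by parts and \eqref{eq:step} give
\[
\Delta X+d_ly_l\ge l\delta_n+\sum_{i=1}^{l-1}d_i(y_{i+1}-y_i)\ge l\big(\delta_n-n^{-1/10+o(1)}\big)>0 .
\]
The left-hand side is a convex combination of the profits $\Delta X+d_lY$ for $Y\in\{0,1\}$. This proves (ii). It also shows that both profits exceed $-|d_l|$. Applying this to the block of all trades gives (iii).

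\emph{Step 4: The shortfall.} Let $\sigma$ be the first time at which $|L|\ge R$ or a period of length $n^{-9/10}$ has passed without a trade. At least one quote is always active. By \eqref{eq:margin} and (A2), the total intensity is therefore at least $n^{1-o(1)}$ while $|L|\le R$. A union bound over consecutive intervals of length $\frac12n^{-9/10}$ shows that $\{\sigma\le T\}$ is negligible. Put
\[
\xi:=\big(n^{1/4}(\widehat L-L),\ n^{-1/4}q\big)^\top .
\]
Before $\tau$, we have $\vartheta_t=t$ and $\phi(\widehat L)=1$, and both quotes are active. By Taylor's formula, \eqref{eq:identities}, \eqref{eq:gain}, and \eqref{eq:step}, the following hold for almost every $t<\tau$, up to errors of size $n^{-2/5+o(1)}$:
\begin{align*}
\pi_t^\circ-\bar\pi^\circ(t,L_t)&\simeq n^{-1/4}\big(\partial_x\bar\pi^\circ\,\xi_1-\chi k\,\partial_y\Pi^\circ\,\xi_2\big),\\
\sum_\circ\iota^\circ\Lambda^\circ(t,L_t,\pi_t^\circ)&\simeq n^{-1/4}\big(\kappa\,\xi_1-\chi kD\,\xi_2\big),\\
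\sum_\circ\omega^\circ(t,\widehat L_t)\big(\Lambda^\circ(t,L_t,\pi_t^\circ)-\Lambda^\circ(t,\widehat L_t,\pi_t^\circ)\big)&\simeq-n^{-1/4}\sqrt I\,\xi_1 .
\end{align*}
Let $\widetilde N^\circ$ be the compensated counting processes. The martingale part of $\xi$ has increments
\[
\Big(n^{-1/4}\sum_\circ\omega^\circ\,d\widetilde N^\circ-n^{1/4}dW,\quad n^{-1/4}\sum_\circ\iota^\circ\,d\widetilde N^\circ\Big).
\]
We have $\lambda\sum_\circ(\omega^\circ)^2=1$ and $\lambda(\omega^b-\omega^a)=-\kappa/\sqrt I$. Hence Lemma~\ref{lem:track} applies with $|e|+|e'|\le n^{-3/20+o(1)}$ and
\[
B=\begin{pmatrix}\sqrt I&0\\-\kappa&\chi kD\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}2&-\kappa/\sqrt I\\-\kappa/\sqrt I&2\lambda\end{pmatrix}.
\]
The solution of the Lyapunov equation is diagonal:
\[
\Sigma=\operatorname{diag}\Big(\frac1{\sqrt I},\ \frac\lambda{\chi kD}\Big).
\]
Finally, for almost every $t<\tau$ and with a uniform error,
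\[
\frac{nr_t+\gamma\varsigma^2q_t^2}{\sqrt n}=\sum_\circ\bar h^\circ\big(\partial_x\bar\pi^\circ\,\xi_1-\chi k\,\partial_y\Pi^\circ\,\xi_2\big)^2+\gamma\varsigma^2\xi_2^2+o(1).
\]
By Lemma~\ref{lem:track}, the terms in $\xi_1^2$ contribute $\Cinfo$ in the limit, and the mixed terms contribute zero. The terms in $\xi_2^2$, together with the terminal penalty, contribute $C_\chi$ as in Step 1. Lemma~\ref{lem:decomp} gives
\[
S_n(\pi)/\sqrt n\longrightarrow C_\chi+\Cinfo .
\]
Choosing $\chi$ with $C_\chi<\Cinv+\eta$ completes the proofs of Theorems~\ref{thm:oracle} and~\ref{thm:safe}.\qed

\end{document}
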